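# How to quantise probabilities in convex order at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given finitely many probabilities on $\mathbb R^d$ which increase in convex order, we construct $n$-point approximations which are still ordered, and each of which lies below its target. Their $p$-Wasserstein error is at most $\kappa$ times the unconstrained optimal quantisation error, plus a uniform remainder of order $n^{-1/d-c}$ with $c>0$. The constant $\kappa\in[1,2]$ is the best possible, and equals $1$ for $p=2$. The martingale quantisation of Massa and Siorpaes gives the same order relations for $m$ marginals with guaranteed rate $n^{-1/(md)}$. We also show that, for two marginals, this loss in the exponent cannot be avoided in Hilbert space, and that for $d\ge2$ our bound cannot be achieved by applying one fixed map to every marginal.

**MSC2020 subject classifications:** Primary 60E15, 49M25; secondary 60G42.

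**Keywords:** *Convex order, optimal quantisation, martingale optimal transport, Wasserstein distance.*

## 1. Introduction

The main result of this paper is that, in finite dimension, probabilities in convex order can be quantised from below, keeping their order, essentially as accurately as each can be quantised alone. Given $\mu^1\le_{cx}\dots\le_{cx}\mu^m$ on $\mathbb R^d$ with finite moments of order $q>p$, we build probabilities $\mu^k_n$ with at most $n$ atoms such that

$$\mu^1_n\le_{cx}\dots\le_{cx}\mu^m_n,\qquad \mu^k_n\le_{cx}\mu^k\quad\text{for all }k, \tag{1}$$

$$\mathcal W_p(\mu_n^k,\mu^k)\le \kappa\, e_{n,p}(\mu^k)+C\,\sigma_q(\mu^k)\,n^{-1/d-c}\quad\text{for all }k. \tag{2}$$

Here $e_{n,p}$ is the error of the best $n$-point approximation, $\sigma_q$ is the centred $L^q$ norm, and $\kappa\in[1,2]$ equals $1$ when $p=2$. The constants do not depend on the measures, which may be singular or unboundedly supported.

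The question comes from Martingale Optimal Transport (MOT). The first condition in (1) makes the discretised problem feasible, and the number of atoms sets the size of the resulting linear program. The second condition ensures that no convex pay-off is overpriced by the discretisation.

Several constructions are known. On the real line, Baker [2] averages the quantile function over intervals of length $1/n$. This defines a single map which is monotone in convex order, and it yields (1).

In any dimension, Jourdain and Pagès [10] approximate $\mu\le_{cx}\nu$ by a primal quantisation of $\mu$ and a dual quantisation of $\nu$. Their scheme has rate $n^{-1/d}$, and the MOT values converge along it. However, it is limited to two compactly supported marginals, and it approximates $\nu$ from above. Its multi-period variant [9] does not in general give measures comparable with their targets.

Alfonsi, Corbetta and Jourdain [1] start from arbitrary approximations $\mu',\nu'$, and project $\mu'$ on the measures below $\nu'$. The projection is within $2\mathcal W_p(\mu,\mu')+\mathcal W_p(\nu,\nu')$ of $\mu$. This also gives rate $n^{-1/d}$, and it extends to several marginals. However, the projection need not lie below $\mu$, and the errors of the later marginals enter the bound at leading order. For a single marginal, the discrete measures below it have recently been studied in [5].

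Our starting point is the main theorem of Massa and Siorpaes [11], who obtain (1) and $\mathcal W_p$-convergence on every separable Banach space. They take a martingale with the given marginals, and condition its $k$-th value on the cells visited up to time $k$. Partitions with $s$ cells thus produce up to $s^m$ atoms. On $\mathbb R^d$, a budget of $n$ atoms then guarantees rate $n^{-1/(md)}$, which is $n^{-1/(2d)}$ for two marginals. Their algorithm also needs a martingale transport as an input.

Estimate (2) replaces this rate by the optimal one for every $m$, and our construction uses only the marginals. For $p=2$ it attains Zador's asymptotic constant for all marginals at once. To our knowledge, this last fact is new for $d\geq 2$ even without the requirement $\mu^k_n\le_{cx}\mu^k$.

As in [11], we work with random variables. We first represent the marginals by a martingale on a small tree with *non-random* transition probabilities, so that any averaging operator preserves the martingale property. We then find a slight averaging which compensates for the quantisation of one marginal. Contracting towards a barycentre to gain room in convex order is a familiar device, see e.g. [3]. The reduction to kernels with $d+1$ atoms is the Carathéodory argument behind the martingale Tchakaloff theorem [4]. The repeated removal of outliers after an affine normalisation is an idea we take from [7].

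Our approach has drawbacks. The exponent $c$ is small and surely not optimal, and the intermediate objects are large, so we make no claim of numerical efficiency. We also do not address the convergence of MOT values, which are unstable for $d\ge2$ [6].

Section 2 collects the background. Section 3 contains the main theorem and its proof. In Section 4 we show that the constant $\kappa$, the finite dimension and the joint treatment of the marginals are all necessary.

## 2. Convex order and quantisation

### 2.1 The convex order

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the standard basis vectors, $\|\cdot\|_p$ for the $L^p$ norm and $\mathcal L(X)$ for the law of $X$. The set of probabilities with finite $p$-th moment is $\mathcal P_p$, and $\mathcal W_p$ is the Wasserstein distance on it. If $X\sim\mu$, we put $\sigma_p(\mu):=\|X-\mathbb EX\|_p$.

For $\mu,\nu\in\mathcal P_1$, the relation $\mu\le_{cx}\nu$ means that $\int f\,d\mu\le\int f\,d\nu$ for every real continuous convex $f$. It forces equal barycentres and $\sigma_p(\mu)\le\sigma_p(\nu)$.

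**Theorem 1** (Strassen [12]). *For $\mu,\nu\in\mathcal P_1(\mathbb R^d)$, we have $\mu\le_{cx}\nu$ if and only if there exist $X\sim\mu$ and $Y\sim\nu$ with $\mathbb E[Y|X]=X$.*

### 2.2 Optimal quantisation

For $X\sim\mu$, let
$$e_{n,p}(\mu):=\inf_{\#\Gamma\le n}\|\operatorname{dist}(X,\Gamma)\|_p .$$
This is the $\mathcal W_p$-distance from $\mu$ to the probabilities with at most $n$ atoms, and on $\mathbb R^d$ the infimum is attained. For these facts and the next theorem, see [8] and [10, Section 1].

**Theorem 2** (Pierce, Zador). *Let $1\le p<q$ and $\mu\in\mathcal P_q(\mathbb R^d)$. Then $e_{n,p}(\mu)\le C(d,p,q)\sigma_q(\mu)n^{-1/d}$. Moreover $n^{1/d}e_{n,p}(\mu)$ converges, and its limit is positive if $\mu$ has a non-zero absolutely continuous part.*

We denote by $\kappa=\kappa(p,d)$ the least constant such that
$$\|\xi-\mathbb E\xi\|_p\le\kappa\|\xi\|_p\qquad\text{for all }\mathbb R^d\text{-valued }\xi\in L^p. \tag{3}$$
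Clearly $1\le\kappa\le2$, and $\kappa=1$ for $p=2$.

We will set aside a few atoms to enforce the order relations. The next lemma bounds the cost of doing so.

**Lemma 3.** *In the setting of Theorem 2, if $1\le N\le n/2$ then*
$$e_{n-N,p}(\mu)\le e_{n,p}(\mu)+C(d,p,q)\,(N/n)^{1/p}\sigma_q(\mu)\,n^{-1/d}.$$

*Proof.* Assume that $X\sim\mu$ is centred. Let $\Gamma$ be an optimal set of $n$ points, and let $\hat X$ be a point of $\Gamma$ nearest to $X$. Since $\operatorname{dist}(0,\Gamma)\le2\sigma_p(\mu)$, we have $|\hat X|\le2|X|+2\sigma_p(\mu)$. By Theorem 2, some set $\Gamma'$ of at most $n/2$ points satisfies $\|\operatorname{dist}(\hat X,\Gamma')\|_p\le C\sigma_q(\mu)n^{-1/d}$.

Group the points of $\Gamma$ by their nearest point in $\Gamma'$. In each group, choose as leader a member closest to that point. There are at least $n/2$ non-leaders $z$, and each is within $2\operatorname{dist}(z,\Gamma')$ of its leader. Replace by their leaders the $N$ non-leaders for which $\mathbb P(\hat X=z)\operatorname{dist}(z,\Gamma')^p$ is smallest. This moves $\hat X$ in $L^p$ by at most $2(2N/n)^{1/p}\|\operatorname{dist}(\hat X,\Gamma')\|_p$. ∎

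## 3. Preserving the convex order at the optimal rate

### 3.1 The main theorem

**Theorem 4.** *Let $d,m\ge1$ and $1\le p<q<\infty$, and set*
$$c:=\frac1{3d(d+7)\max(p,d)}.$$
*There exists $C=C(d,m,p,q)$ with the following property. For all $\mu^1\le_{cx}\dots\le_{cx}\mu^m$ in $\mathcal P_q(\mathbb R^d)$ and all $n\ge1$, there exist probabilities $\mu^1_n,\dots,\mu_n^m$, each with at most $n$ atoms, which satisfy (1) and (2).*

Together with Theorem 2, this immediately gives the following.

**Corollary 5.** *These probabilities satisfy $\mathcal W_p(\mu^k_n,\mu^k)\le C'\sigma_q(\mu^k)n^{-1/d}$, with $C'=C'(d,m,p,q)$. If $p=2$, then for every $k$ such that $\mu^k$ has a non-zero absolutely continuous part,*
$$\lim_{n\to\infty}\frac{\mathcal W_2(\mu^k_n,\mu^k)}{e_{n,2}(\mu^k)}=1 .$$

We will deduce Theorem 4 from two statements about random variables. The first needs a definition.

**Definition 6.** Let $a_1,\dots,a_L>0$ have sum $1$. Put $V_k:=\{1,\dots,L\}^{k-1}$ and, for a word $v\in V_k$, put $a_v:=\prod_ia_{v_i}$. A *fixed-weight martingale* is a family of random vectors $(X_v)_{v\in V_1\cup\dots\cup V_m}$, defined on one finite probability space $\Omega$, such that
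$$X_v=\sum_{l=1}^La_lX_{vl}\qquad\text{for all }v\in V_k,\ k<m. \tag{4}$$
Its *marginals* are $\rho^k:=\sum_{v\in V_k}a_v\mathcal L(X_v)$.

By Jensen's inequality the marginals increase in convex order. Since the weights are not random, (4) survives if the same linear operator on $\mathbb R^\Omega$ is applied to every coordinate of every $X_v$.

**Proposition 7.** *In the setting of Theorem 4, let $0<\varepsilon<1/2$. There exists a fixed-weight martingale with*
$$\rho^k\le_{cx}\mu^k,\qquad \mathcal W_p(\rho^k,\mu^k)\le C\varepsilon\,\sigma_q(\mu^k),\qquad L\le C\log(1/\varepsilon),$$
*such that every point of $\Omega$ has probability at least $\exp(-C\log^m(1/\varepsilon))$. Here $C=C(d,m,p,q)$.*

The second statement quantises one marginal. Its key feature is the factor $t$ in (ii): it uses far fewer than $\varepsilon^{-d}$ additional atoms for an additional error of about $\varepsilon$.

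**Proposition 8.** *There exists $C_0=C_0(d)\ge1$ with the following property. Let $J\ge2$ be an integer, $0<t\le J^{-C_0}$ and $\varepsilon:=t^{d+7}$. Let $\Omega$ be a finite probability space whose points all have probability greater than $2^{-J}$. Let $(\xi_v)_{v\in V}$ be at most $J$ random vectors on $\Omega$ with values in $\mathbb R^d$. Let $a_v>0$ have sum $1$, and assume that $\rho:=\sum_va_v\mathcal L(\xi_v)$ is centred.*

*Then, for every finite non-empty $\Gamma\subset\mathbb R^d$, there exist a probability $\hat\rho$ and a convex combination $T$ of conditional expectation operators on $\Omega$ such that:*

*(i) $\|T\xi-\xi\|_p\le2J\varepsilon\|\xi\|_p$ for every random vector $\xi$ on $\Omega$;*

*(ii) $\hat\rho$ has at most $\#\Gamma+J^{C_0}t\varepsilon^{-d}$ atoms;*

*(iii) $\mathcal W_p(\hat\rho,\rho)\le\kappa\|\operatorname{dist}(\cdot,\Gamma)\|_{L^p(\rho)}+J^{C_0}\varepsilon\,\sigma_p(\rho)$;*

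*(iv) $\sum_va_v\mathcal L(T\xi_v)\le_{cx}\hat\rho\le_{cx}\rho$.*

*Proof of Theorem 4.* We may assume that the common barycentre is $0$. For $n$ below any threshold depending on $d,m,p,q$, the choice $\mu_n^k=\delta_0$ works once $C$ is large. We therefore assume that $n$ is large.

Define $t$ by $n=t^{1/2-d(d+7)}$, and let $\varepsilon:=t^{d+7}$. Then
$$t\varepsilon^{-d}=nt^{1/2},\qquad\varepsilon=n^{-1/d}t^{1/(2d)},\qquad t\le n^{-1/(d(d+7))}. \tag{5}$$
Let $X^{(m)}$ be the fixed-weight martingale given by Proposition 7. Each of its levels satisfies the hypotheses of Proposition 8 with a common $J\le C\log^mn$. By (5),
$$N:=\lceil J^{C_0}t\varepsilon^{-d}\rceil\le nt^{1/3}\le n/2.$$
Let $\Gamma_k$ attain $e_{n-N,p}(\mu^k)$.

For $k=m,\dots,1$ in turn, apply Proposition 8 to $(X_v^{(k)})_{v\in V_k}$ and $\Gamma_k$. Call its outputs $\mu_n^k$ and $T_k$, and define a new fixed-weight martingale by $X^{(k-1)}_v:=T_kX^{(k)}_v$ for all $v$. Let $\rho^{k,i}$ be the $i$-th marginal of $X^{(k)}$. Jensen's inequality gives $\rho^{k-1,i}\le_{cx}\rho^{k,i}\le_{cx}\mu^i$; in particular all these measures are centred.

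By (ii), $\mu_n^k$ has at most $n$ atoms. By (iv), $\mu_n^k\le_{cx}\rho^{k,k}\le_{cx}\mu^k$ and, for $k\ge2$,
$$\mu^{k-1}_n\le_{cx}\rho^{k-1,k-1}\le_{cx}\rho^{k-1,k}\le_{cx}\mu^k_n .$$
This proves (1).

By (i) and Proposition 7, $\mathcal W_p(\rho^{k,k},\mu^k)\le CJ\varepsilon\sigma_q(\mu^k)$. The map $\rho\mapsto\|\operatorname{dist}(\cdot,\Gamma_k)\|_{L^p(\rho)}$ is $1$-Lipschitz for $\mathcal W_p$. Hence (iii), Lemma 3 and (5) give
$$\begin{aligned}\mathcal W_p(\mu^k_n,\mu^k)&\le\kappa\,e_{n-N,p}(\mu^k)+CJ^{C_0}\varepsilon\,\sigma_q(\mu^k)\\&\le\kappa\,e_{n,p}(\mu^k)+C\sigma_q(\mu^k)\,n^{-1/d}\big(t^{1/(3p)}+t^{1/(3d)}\big).\end{aligned}$$
The last inequality in (5) now yields (2). ∎

### 3.2 Martingales with fixed weights

To prove Proposition 7 we need two lemmas. The first will be used again in Section 3.3.

**Lemma 9.** *Let $\xi$ be a centred random vector in a Euclidean space, with $\mathbb E|a\cdot\xi|\ge|a|/2$ for all $a$. If $g\ge0$ is a real convex function with $g(0)=0$, then $g(y)\le\mathbb Eg(\xi)$ whenever $|y|\le1/8$.*

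*Proof.* Let $a$ be a subgradient of $g$ at $y$. Then $g(y)\le a\cdot y\le|a|/8$, and $g(x)\ge(a\cdot x)^+-|a|/8$ for all $x$. Since $\mathbb E(a\cdot\xi)^+\ge|a|/4$, we get $\mathbb Eg(\xi)\ge|a|/8$. ∎

The second lemma is the finite-dimensional case of the theorem of [11]. We prove it by a construction which needs no transport as an input.

**Lemma 10.** *If $\mu^1\le_{cx}\dots\le_{cx}\mu^m$ belong to $\mathcal P_p(\mathbb R^d)$, there exist finitely supported $\zeta^1\le_{cx}\dots\le_{cx}\zeta^m$ with $\zeta^k\le_{cx}\mu^k$ and with all $\mathcal W_p(\zeta^k,\mu^k)$ arbitrarily small.*

*Proof.* Assume the measures centred and fix $\lambda\in(0,1)$. Write $D_\lambda$ for the push-forward under $x\mapsto\lambda x$.

Let $\zeta\le_{cx}\nu$ be centred, with $\zeta$ finitely supported and $\nu\in\mathcal P_p$. Let $(X,Y)$ be a martingale with these marginals. Let $Y_i$ be the conditional expectations of $Y$ along finite $\sigma$-algebras increasing to $\sigma(Y)$, so that $Y_i\to Y$ in $L^p$. We claim that $D_\lambda\zeta\le_{cx}\mathcal L(Y_i)$ for large $i$.

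Work in the span of the support of $\nu$, rescaled so that $\mathbb E|a\cdot Y|\ge|a|$. Since $X$ takes finitely many values, $X_i:=\mathbb E[Y_i|X]\to X$ uniformly. Thus $\lambda X=\lambda X_i+(1-\lambda)U_i$, with $U_i\to0$ uniformly. For large $i$, Lemma 9 applies to $Y_i$ and gives, for every $g$ as in that lemma,
$$\mathbb Eg(\lambda X)\le\lambda\mathbb Eg(X_i)+(1-\lambda)\mathbb Eg(U_i)\le\mathbb Eg(Y_i).$$
Every convex function is such a $g$ plus an affine function, so the claim follows.

We can therefore choose successively finitely supported $\eta^k\le_{cx}\mu^k$, as close to $\mu^k$ as we like, with $D_\lambda\eta^k\le_{cx}\eta^{k+1}$. Take $\zeta^k:=D_{\lambda^{m-k}}\eta^k$, with $\lambda$ close to $1$. ∎

*Proof of Proposition 7.* Assume the measures centred, and put $\sigma^k:=\sigma_q(\mu^k)$. By Lemma 10, we may assume that they are finitely supported.

*Step 1: an infinite tree.* Put $\theta:=d/(d+1)$ and $w_l:=(1-\theta)\theta^{l-1}$ for $l\ge1$. Every probability with at most $d+1$ atoms can be written as $\sum_{l\ge1}w_l\delta_{y_l}$, with repetitions allowed. Indeed, after masses $w_1,\dots,w_{l-1}$ have been removed, the remaining mass is $\theta^{l-1}$. Some atom $y_l$ therefore still has mass at least $w_l$, which we remove next.

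Theorem 1 gives kernels $\pi^k_x$, with barycentre $x$, which carry $\mu^k$ to $\mu^{k+1}$. The probabilities on $\operatorname{supp}\mu^{k+1}$ with barycentre $x$ form a polytope whose vertices have at most $d+1$ atoms. Hence $\pi^k_x$ is a mixture of such vertices.

We define random vectors $Z_u$, for $u\in\mathbb N^{k-1}$ and $k\le m$, recursively. Let $Z_\emptyset\sim\mu^1$. Given $Z_u=x$, draw a vertex according to the mixture representing $\pi_x^k$, and let $(Z_{ul})_{l\ge1}$ be its sequence $(y_l)$. Then
$$Z_u=\sum_lw_lZ_{ul},\qquad\sum_lw_l\mathcal L(Z_{ul})=\int\pi^k_x\,\mathcal L(Z_u)(dx).$$
Let $I_1,\dots,I_{m-1}$ be i.i.d. with law $(w_l)$, independent of all the $Z_u$. Then $Z^k:=Z_{I_1\dots I_{k-1}}$ has law $\mu^k$.

*Step 2: truncation.* Define $\tau\le\varepsilon$ by $\tau^{1/p-1/q}=\varepsilon$, and let $L$ be the least integer with $\theta^{L-1}\le\tau$. Put $I_i':=\min(I_i,L)$ and $a_l:=\mathbb P(I_i'=l)$.

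For each $k$, partition $\mathbb R^d$ into the set $\{|x|>\tau^{-1/q}\sigma^k\}$ and at most $\varepsilon^{-C}$ cells of diameter at most $\varepsilon\sigma^k$. Record the part containing $Z_u$, for all $u\in V_k$ and all $k$. This splits the underlying space into $N_0\le\exp(C\log^m(1/\varepsilon))$ events.

Let $F$ be an event of probability $\tau$, independent of all the variables above. Let $S$ be the union of $F$ and of those among the $N_0$ events which have probability less than $\tau/N_0$. Then $\tau\le\mathbb P(S)\le2\tau$. We take as $\Omega$ the partition made of $S$ and of the parts outside $F$ of the remaining events. Each $\omega\in\Omega$ has probability at least $\tau/(2N_0)$, as required. Set
$$X_v(\omega):=\mathbb E\big[Z^k\,\big|\,\omega,\ (I_1',\dots,I'_{k-1})=v\big],\qquad v\in V_k.$$
The independence of $I_k$ and the identity $Z_u=\sum_lw_lZ_{ul}$ give (4). The marginal $\rho^k$ is the law of a conditional expectation $\tilde Z^k$ of $Z^k$, so $\rho^k\le_{cx}\mu^k$.

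Finally, the event
$$E:=S\cup\bigcup_{i<k}\{I_i\ge L\}\cup\{|Z^k|>\tau^{-1/q}\sigma^k\}$$
has probability at most $(m+2)\tau$. Outside $E$, the conditioning determines a bounded cell containing $Z^k$, so $|Z^k-\tilde Z^k|\le\varepsilon\sigma^k$. On $E$, Hölder's inequality gives
$$\|(Z^k-\tilde Z^k)1_E\|_p\le2\sigma^k\,\mathbb P(E)^{1/p-1/q}\le C\varepsilon\sigma^k. \qquad ∎$$

**Remark 11.** The measures in Lemma 10 are computed from masses and barycentres of cells, refining until a finite linear program becomes feasible. The kernels $\pi^k$ also solve finite linear programs. No transport between the original marginals is needed.

### 3.3 Quantising one marginal

To prove Proposition 8, we need the fact that a Lipschitz convex function is nearly affine on most cubes of a grid. An *$r$-cube* is a half-open cube of the standard grid of mesh $r$, and $B_s$ is the closed ball of radius $s$ about the origin.

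**Lemma 12.** *Let $g:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and let $0<r\le M$. For an $r$-cube $Q$, put*
$$O_Q:=\sup\{g(y)+g(2x-y)-2g(x):\ y\in Q,\ |x-y|\le\sqrt d\,r\}.$$
*The sum of $O_Q$ over the $r$-cubes meeting $B_{2M}$ is at most $C(d)\Lambda r(M/r)^{d-1}$.*

*Proof.* Let $z$ be the centre of $Q$, let $s:=3dr$, and put
$$S_z:=\sum_{i=1}^d\big(g(z+s\mathbf e_i)+g(z-s\mathbf e_i)-2g(z)\big).$$
Subtract from $g$ a supporting affine function at $z$. The result lies between $0$ and $S_z$ on the convex hull of the points $z\pm s\mathbf e_i$. This hull contains $z+B_{3\sqrt dr}$, so $O_Q\le2S_z$.

For each $i$, the centres are covered by $C(d)(M/r)^{d-1}$ finite arithmetic progressions with step $s\mathbf e_i$. Along each progression, the $i$-th terms of $S_z$ are non-negative and their sum telescopes to at most $2\Lambda s$. ∎

*Proof of Proposition 8.* We write $x\lesssim y$ if $x\le J^Cy$, with $C$ depending only on $d$ and not on $C_0$. Choosing $C_0$ large at the end makes each quantity which is $\lesssim t$ smaller than $1/2$. Put
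$$M:=4d^{3/2}J,\qquad\beta:=\frac1{4J}\Big(\frac t{4M}\Big)^d,\qquad h:=(\sqrt d+1)t,\qquad r:=\frac{\varepsilon}{t^2}=t^{d+5}.$$

*Step 1: the layers and the operator $T$.* We define events $\Omega=A_0\supseteq A_1\supseteq\cdots$ recursively. Suppose $A_j\ne\emptyset$, and let $\mathbb P_j,\mathbb E_j$ denote conditioning on $A_j$. For $v\in V$, let $b_{vj}:=\mathbb E_j\xi_v$, and let $H_{vj}$ be the span of the values of $\xi_v-b_{vj}$ on $A_j$.

The map $\ell\mapsto\mathbb E_j|\ell(\xi_v-b_{vj})|$ is a norm on the dual of $H_{vj}$. By John's ellipsoid theorem, $H_{vj}$ has a Euclidean norm $|\cdot|_{vj}$ whose dual norm satisfies
$$|\ell|^*_{vj}\le\mathbb E_j|\ell(\xi_v-b_{vj})|\le\sqrt d\,|\ell|^*_{vj}. \tag{6}$$
In particular $\mathbb E_j|\xi_v-b_{vj}|_{vj}\le d^{3/2}$.

On $b_{vj}+H_{vj}$ we use *local coordinates*: the origin is $b_{vj}$, and the basis is orthonormal for $|\cdot|_{vj}$ and orthogonal for $|\cdot|$. Cubes, balls and volumes attached to the pair $(v,j)$ always refer to these coordinates. We order the basis by decreasing $|\cdot|$-length, and call the largest length $R_{vj}$ (with $R_{vj}=0$ if $H_{vj}=\{0\}$). By (6),
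$$R_{vj}\le2\,\mathbb E_j|\xi_v|. \tag{7}$$

Call a $t$-cube $Q$ of $(v,j)$ *heavy* if it meets $B_M$ and $\mathbb P_j(\xi_v\in Q)\ge\beta$. At most $(4M/t)^d$ such grid cubes meet $B_M$. By this and Markov's inequality, $\xi_v$ lies in no heavy cube with $\mathbb P_j$-probability at most $1/(2J)$. Let $A_{j+1}$ be the part of $A_j$ where this happens for some $v$, and put $G_j:=A_j\setminus A_{j+1}$.

We have $\mathbb P(A_{j+1})\le\mathbb P(A_j)/2$, so there are at most $J$ non-empty layers $A_j$. From now on $j$ ranges over these, and the $G_j$ partition $\Omega$. Define
$$T\xi:=\xi+\varepsilon\sum_j1_{A_j}(\mathbb E_j\xi-\xi).$$
Each map $\xi\mapsto\xi+1_{A_j}(\mathbb E_j\xi-\xi)$ is a conditional expectation, as is the identity. Since $J\varepsilon\le1$, the operator $T$ has the required form and satisfies (i).

*Step 2: the cells.* Fix $(v,j)$ and write $R=R_{vj}$. Let $K\subseteq B_{2M}$ be the closed convex hull of the heavy cubes, so that $\xi_v\in K$ on $G_j$. Put $K_s:=\{y:y+B_s\subseteq K\}$.

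An $r$-cube $Q$ meeting $K$ is called *coarse* if
$$\dim H_{vj}=d,\qquad Q\subseteq K_{3h},\qquad\mathbb P_j(\xi_v\in Q)\le r^d/t, \tag{8}$$
and *fine* otherwise. The number of fine cubes is $\lesssim tr^{-d}$, for the following reasons.

- If $\dim H_{vj}<d$, the number of all cubes meeting $K$ is $\lesssim r^{1-d}\le tr^{-d}$.
- If $\dim H_{vj}=d$, the cubes failing the second condition lie within distance $4h$ of $\partial K$. Since $K\subseteq B_{2M}$ is convex, this neighbourhood has volume at most $C(d)M^{d-1}h$.
- At most $tr^{-d}$ cubes fail the third condition.

Cut each fine cube into $\lesssim(r/\varepsilon)^d$ *fine boxes* of local diameter at most $\varepsilon/16$. This gives $\lesssim t\varepsilon^{-d}$ boxes.

The coarse cubes, of which there are $\lesssim r^{-d}$, are treated in one of two ways.

- If the last basis vector has $|\cdot|$-length at most $tR$, call $(v,j)$ *flat*. Cut each coarse cube into $\lceil t^{-2}\rceil$ equal parts along each of the first $d-1$ axes, and into $\lceil t^{-1}\rceil$ along the last. This gives $\lesssim r^{-d}t^{1-2d}=t\varepsilon^{-d}$ further boxes.
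- Otherwise call $(v,j)$ *round*. Choose a set $\Gamma_{vj}$ of $\lesssim(t/\varepsilon)^d$ points such that every point of $K$ is within $|\cdot|$-distance $R\varepsilon/(2t)$ of it.

Every box constructed has $|\cdot|$-diameter at most $\sqrt dR\varepsilon$.

Give $V\times\Omega$ the probability $(a_v)\otimes\mathbb P$, with expectation $\bar{\mathbb E}$. The variable $\xi(v,\omega):=\xi_v(\omega)$ has law $\rho$. We define a partition $\Pi$ of $V\times\Omega$ as follows. Each box $Q'$ of a pair $(v,j)$ gives the cell $\{v\}\times(G_j\cap\{\xi_v\in Q'\})$. The remaining points correspond to coarse cubes of round pairs. We group them, *regardless of $v$ and $j$*, by the point of $\Gamma':=\Gamma\cup\bigcup\Gamma_{vj}$ which is nearest to $\xi$ for $|\cdot|$, breaking ties by a fixed rule. Let
$$\hat\xi:=\bar{\mathbb E}[\xi\,|\,\Pi],\qquad\hat\rho:=\mathcal L(\hat\xi).$$

Then $\hat\rho\le_{cx}\rho$. There are at most $J^2$ pairs $(v,j)$, so (ii) holds. By (7) and Jensen's inequality,
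$$\sum_{v,j}a_v\mathbb P(A_j)R_{vj}^p\le2^pJ\sigma_p(\rho)^p,$$
so the cells given by boxes contribute at most $2\sqrt dJ\varepsilon\sigma_p(\rho)$ to $\|\xi-\hat\xi\|_p$. On the cell of a point $z\in\Gamma'$, apply (3) conditionally to $\xi-z$. Together, these cells contribute at most $\kappa\|\operatorname{dist}(\xi,\Gamma)\|_p$. This proves (iii).

We will also need that, if $\omega\in G_j$ and $y:=\xi_v(\omega)$ lies in a coarse cube of $(v,j)$, then
$$|\hat\xi(v,\omega)-y|_{vj}\le\sqrt d\,r. \tag{9}$$
This is clear for flat pairs. For a round pair, both points lie in one closed Voronoi region $P$ of $\Gamma'$, which is convex. Every point of $P\cap K$ is within $|\cdot|$-distance $R\varepsilon/(2t)$ of the site of $P$. It is therefore within $|\cdot|$-distance $R\varepsilon/t$ of $y$, and hence within local distance $r$ of $y$. Since $K\supseteq y+B_{3h}$ and $3h>r$, convexity forces $P\subseteq y+B_r$. This gives (9).

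It remains to prove the first inequality in (iv).

*Step 3: local bounds on a test function.* Let $\xi'$ equal $\hat\xi$ on the cells given by fine boxes, and $\xi$ elsewhere. Write $\xi'_v:=\xi'(v,\cdot)$. For all $v$ and $i$,
$$\mathbb E[1_{G_i}(\xi_v-\xi'_v)]=0,\qquad|\xi_v-\xi_v'|_{vi}\le\varepsilon/16\ \text{ on }G_i. \tag{10}$$
In particular $\mathbb E_j\xi'_v=b_{vj}$.

Let $i\ge j$, so that $H_{vi}\subseteq H_{vj}$, and let $\ell$ be a linear functional on $H_{vj}$. By (10) and (6), on $G_i$ we have
$$|\ell(\xi_v-\xi'_v)|\le\tfrac\varepsilon{16}\,\mathbb E_i|\ell(\xi_v-b_{vi})|\le\tfrac\varepsilon8\,\mathbb E_i|\ell(\xi_v-b_{vj})|.$$
Since $G_i\subseteq A_i\subseteq A_j$, it follows that $\mathbb E[1_{G_i}|\ell(\xi_v-\xi_v')|]\le\varepsilon\sqrt d\,|\ell|^*_{vj}\,\mathbb P(A_j)$. Summing over $i\ge j$ and over the local coordinates $\ell$, we get
$$\mathbb E_j|\xi_v-\xi'_v|_{vj}\le d^{3/2}J\varepsilon. \tag{11}$$

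Now fix a convex $f:\mathbb R^d\to\mathbb R$. Let $g_{vj}\ge0$ be $f$ minus a supporting affine function at $b_{vj}$, and put
$$\Delta_{vj}:=\mathbb E_jg_{vj}(\xi'_v)=\mathbb E_jf(\xi_v')-f(b_{vj}),\qquad\Delta:=\sum_{v,j}a_v\mathbb P(A_j)\Delta_{vj}.$$
By (6) and (11), Lemma 9 applies to $\xi'_v$ under $\mathbb P_j$, in local coordinates. Halving the radius and using convexity, we obtain
$$g_{vj}\le\Delta_{vj}/2\quad\text{on the local ball }B_{1/16}. \tag{12}$$

Suppose next that $(v,j)$ has a coarse cube. For each heavy cube $Q$, put $y_Q:=\mathbb E_j[\xi_v'\,|\,\xi_v\in Q]$. Jensen's inequality gives $g_{vj}(y_Q)\le\Delta_{vj}/\beta$. By (11), the local distance from $y_Q$ to $\mathbb E_j[\xi_v\,|\,\xi_v\in Q]$ is at most $d^{3/2}J\varepsilon/\beta\lesssim t^7$, and so at most $t$. Hence
$$K\subseteq\operatorname{conv}\{y_Q\}+B_h.$$
Comparing support functions gives $K_h\subseteq\operatorname{conv}\{y_Q\}$, so $0\le g_{vj}\le\Delta_{vj}/\beta$ on $K_h$. In local coordinates, the subgradients of $g_{vj}$ at points of $K_{2h}$ therefore have norm at most
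$$\Lambda_{vj}:=\frac{\Delta_{vj}}{\beta h}\lesssim t^{-d-1}\Delta_{vj}. \tag{13}$$
The supremum of the corresponding supporting affine functions is convex and $\Lambda_{vj}$-Lipschitz on the whole space, and agrees with $g_{vj}$ on $K_{2h}$.

*Step 4: the loss on coarse cubes.* Let $E$ be the union of the cells of $\Pi$ which are not given by fine boxes. Conditional Jensen gives $\bar{\mathbb E}[1_Ef(2\hat\xi-\xi)]\ge\bar{\mathbb E}[1_Ef(\hat\xi)]$. Thus
$$\bar{\mathbb E}f(\xi')-\bar{\mathbb E}f(\hat\xi)\le\bar{\mathbb E}\big[1_E\big(f(\xi)+f(2\hat\xi-\xi)-2f(\hat\xi)\big)\big].$$
On $E\cap(\{v\}\times G_j)$ we may replace $f$ by $g_{vj}$ in this second difference. By (8), (9) and $2\sqrt dr\le h$, its three points lie in $K_{2h}$. We apply Lemma 12 to the Lipschitz extension from Step 3. With the mass bound in (8) and with (13), this shows that the right-hand side is
$$\lesssim\sum_{v,j}a_v\mathbb P(A_j)\,\frac{r^d}t\,r^{2-d}\,t^{-d-1}\Delta_{vj}=t\varepsilon\Delta .$$
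Consequently
$$\bar{\mathbb E}f(\xi')-\bar{\mathbb E}f(\hat\xi)\le\varepsilon\Delta/2. \tag{14}$$

*Step 5: the gain from $T$.* Put $\lambda_j:=1-(j+1)\varepsilon\in[0,1]$. On $G_j$, we can write $T\xi_v$ as the convex combination
$$T\xi_v=\lambda_j\xi'_v+\varepsilon\sum_{i<j}b_{vi}+\varepsilon(b_{vj}+U),\qquad U:=\lambda_j(\xi_v-\xi'_v)/\varepsilon .$$
By (10) and (12),
$$\mathbb E\big[1_{G_j}\big(f(b_{vj}+U)-f(b_{vj})\big)\big]=\mathbb E[1_{G_j}g_{vj}(b_{vj}+U)]\le\tfrac12\mathbb P(A_j)\Delta_{vj}.$$
We use the convexity of $f$, sum over $j$, and recall that $A_i=\bigcup_{j\ge i}G_j$. This gives
$$\begin{aligned}\mathbb Ef(T\xi_v)&\le\mathbb Ef(\xi'_v)-\varepsilon\sum_i\mathbb E\big[1_{A_i}\big(f(\xi'_v)-f(b_{vi})\big)\big]+\frac\varepsilon2\sum_j\mathbb P(A_j)\Delta_{vj}\\&=\mathbb Ef(\xi_v')-\frac\varepsilon2\sum_j\mathbb P(A_j)\Delta_{vj}.\end{aligned}$$
Averaging over $v$ and using (14), we conclude that
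$$\sum_va_v\mathbb Ef(T\xi_v)\le\bar{\mathbb E}f(\xi')-\varepsilon\Delta/2\le\bar{\mathbb E}f(\hat\xi).$$
This proves (iv). ∎

## 4. Sharpness of the main theorem

### 4.1 The leading constant

The constant $\kappa$ in (2) cannot be lowered, even for one marginal and with a remainder which is merely uniformly $o(n^{-1/d})$.

**Proposition 13.** *Let $0\le\kappa'<\kappa$. There exist $\eta>0$ and a bounded subset of $\mathbb R^d$ which carries, for each $n=k^d$, a probability $\mu$ with the following property. Every $\zeta\le_{cx}\mu$ with at most $n$ atoms satisfies*
$$\mathcal W_p(\zeta,\mu)\ge\kappa'e_{n,p}(\mu)+\eta n^{-1/d}.$$

*Proof.* Choose a bounded $\xi$ with $\eta:=\|\xi-\mathbb E\xi\|_p-\kappa'\|\xi\|_p>0$, and put $\phi:=\|\xi-\mathbb E\xi\|_p^p$. Let $u$ be a subgradient of $a\mapsto\mathbb E|a-\xi|^p$ at $\mathbb E\xi$. If $p=1$, take $u=\mathbb E[(\mathbb E\xi-\xi)/|\mathbb E\xi-\xi|]$ with $0/0:=0$. Then $|u|<1$, since a centred vector cannot have constant direction.

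The function $\psi(x):=|x|^p-u\cdot x$ tends to infinity with $|x|$, and is bounded below by some $-b\le0$. It satisfies $\mathbb E\psi(a-\xi)\ge\phi$ for all $a$. Since $\xi$ is bounded, we can choose $H\ge2\phi+b$ such that $\mathbb E\min(\psi(a-\xi),H)\ge\phi$ for all $a$. We then choose $S$ such that $\psi(a-\xi)\ge H$ whenever $|a|\ge S/2$.

Let $X:=Z+\xi$, where $Z$ is independent of $\xi$ and uniform on $\{S,2S,\dots,kS\}^d$. Then $e_{n,p}(\mathcal L(X))\le\|\xi\|_p$. If $Y$ takes values in a set $\Gamma$ of at most $n$ points and $\mathbb EY=\mathbb EX$, then
$$\mathbb E|Y-X|^p=\mathbb E\psi(Y-X)\ge\frac1n\sum_z\mathbb E\min_{y\in\Gamma}\psi(y-z-\xi).$$
The term indexed by $z$ is at least $H$, $\phi$ or $-b$, according to whether the open ball of radius $S/2$ about $z$ contains no point, one point or several points of $\Gamma$. The first case occurs at least as often as the third, so $\mathbb E|Y-X|^p\ge\phi$. Take $\mu:=\mathcal L(X/k)$. ∎

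**Remark 14.** For $d\ge2$ the remainder in (2) cannot be dropped, whatever constant replaces $\kappa$. Let $\mu$ be uniform on $n\ge2$ points of the segment $[0,\eta\mathbf e_1]$, and let $\nu:=\mu*\frac12(\delta_{\mathbf e_2}+\delta_{-\mathbf e_2})$. Then $e_{n,p}(\mu)=0$ and $e_{n,p}(\nu)\le\eta$. Any probability between $\mu$ and $\nu$ has the same first-coordinate law as $\mu$, so a martingale from $\mu$ to it leaves that coordinate fixed. If it has at most $n$ atoms, it therefore equals $\mu$, which is at distance $1$ from $\nu$.

### 4.2 Infinite dimension

If two marginals have quantisation errors $O(n^{-\alpha})$, the construction of [11] with optimal Voronoi partitions gives (1) at rate $n^{-\alpha/2}$. In Hilbert space this exponent cannot be improved.

**Proposition 15.** *For every $\alpha>0$ there exist compactly supported $\mu\le_{cx}\nu$ on $\ell^2$, with $e_{n,p}(\mu)+e_{n,p}(\nu)=O(n^{-\alpha})$ for all $p$, such that the following holds. Along a subsequence, any $\mu_n,\nu_n$ with at most $n$ atoms which satisfy (1) have*
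$$\max\big(\mathcal W_1(\mu_n,\mu),\mathcal W_1(\nu_n,\nu)\big)\ge n^{-\alpha/2-o(1)}.$$

*Proof.* We first build one block. Fix $\eta>0$, and let $(I,I')\in\{1,\dots,k\}^2$ satisfy $\mathbb P(I=i,I'=j)=\frac1{2k}1_{i=j}+\frac1{2k^2}$. In $\mathbb R^{2k}$, put
$$Y:=(\mathbf e_{I'},\eta\mathbf e_I),\qquad X:=\mathbb E[Y|I]=\big(\tfrac12\mathbf e_I+\tfrac1{2k}\mathbf 1,\ \eta\mathbf e_I\big).$$
Suppose that $\hat\mu,\hat\nu$ satisfy (1) for these two laws, with both $\mathcal W_1$-errors at most $1/12$. We claim that $\hat\nu$ has at least $k^2/2$ atoms.

Write points as $(y,\eta z)$. On the convex hull of the values of $X$, which carries $\hat\mu$, we have $z=2y-\mathbf 1/k$. Since $\max_iy_i$ is $1$-Lipschitz and $\max_iz_i$ is convex,
$$\int\max_iz_i\,d\hat\nu\ge\int\max_iz_i\,d\hat\mu\ge\frac56,\qquad\int\max_iy_i\,d\hat\nu\ge\frac{11}{12}.$$
Take $\hat Y\sim\hat\nu$ with $\mathbb E[Y|\hat Y]=\hat Y$. Its components $z$ and $y$ are the conditional laws of $I$ and $I'$ given $\hat Y$. Hence some function of $\hat Y$ equals $(I,I')$ with probability at least $3/4$. Any set of $n$ pairs has probability at most $\frac12+\frac n{2k^2}$, which proves the claim.

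Now take independent blocks $(X_l,Y_l)$ with even sizes $k_l$ and parameters $\eta_l$, where
$$N_l:=k_l\prod_{i<l}k_i^2,\qquad s_l:=N_l^{-\alpha},\qquad\eta_l:=s_{l+1}/s_l .$$
Let $k_l$ grow so fast that $\eta_l\le1/2$ and $N_l=k_l^{1+o(1)}$. Let $\mu,\nu$ be the laws of $(s_lX_l)_l$ and $(s_lY_l)_l$ in the orthogonal sum of the blocks.

Deleting the second half of block $l$ and all later blocks leaves at most $N_l$ values, and moves each vector by at most $5s_{l+1}$. Both quantisation errors are thus at most $5n^{-\alpha}$ for $N_l\le n<N_{l+1}$. For $n=k_l^2/2-1$, projecting on block $l$ and using the claim shows that one of the two errors exceeds $s_l/12=n^{-\alpha/2-o(1)}$. ∎

### 4.3 No monotone quantiser in higher dimension

Unlike Baker's quantisation, our $\mu_n^k$ may depend on the other marginals. If it could be taken of the form $Q_n(\mu^k)$, Corollary 5 would make the relative error of $Q_n$ uniformly small on Gaussian measures. This is impossible for $d\ge2$. Below, $\gamma_\Sigma$ is the centred Gaussian with covariance $\Sigma$, which may be singular.

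**Proposition 16.** *Let $d\ge2$, $n\ge1$ and $\theta<1$. There is no map $Q$ from centred Gaussians on $\mathbb R^d$ to probabilities with at most $n$ atoms which is monotone in convex order and satisfies, for all $\gamma$,*
$$Q\gamma\le_{cx}\gamma,\qquad\mathcal W_1(Q\gamma,\gamma)\le\theta\sigma_1(\gamma).$$

*Proof.* Suppose that $Q$ exists. For independent $X,\tilde X\sim Q\gamma_\Sigma$, put
$$G(\Sigma,a):=\mathbb E|a\cdot(X-\tilde X)|\le\sqrt{2a^\top\Sigma a}. \tag{15}$$
Given $(\Sigma,a)$, choose a unit vector $v\perp a$, and let $\Sigma':=\Sigma+S^2vv^\top$ with $S$ large. Let $(X,Y)$ be a martingale with marginals $Q\gamma_\Sigma$ and $Q\gamma_{\Sigma'}$, and put $U:=v\cdot(Y-X)/S$.

The measure $Q\gamma_{S^2vv^\top}$ is carried by $\mathbb Rv$ and lies below $Q\gamma_{\Sigma'}$. Hence $\mathbb E|v\cdot Y|\ge2c_0S$, where $2c_0:=(1-\theta)\sqrt{2/\pi}$. For large $S$ we thus have $\mathbb E|U|\ge c_0$ and $\mathbb EU^2\le\mathbb E(v\cdot Y)^2/S^2\le2$. Let $w(x):=\mathbb P(X=x)$, so that $\mathbb E[1/w(X)]\le n$. Hölder's inequality gives
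$$\mathbb E[w(X)|U|]\ge\frac{(\mathbb E|U|)^3}{\mathbb EU^2\;\mathbb E[1/w(X)]}\ge\frac{c_0^3}{2n}=:\eta .$$

Take an independent copy $(\tilde X,\tilde Y)$ of $(X,Y)$. Apply Jensen's inequality given $(X,\tilde X)$ on $\{X\ne\tilde X\}$, and given $(X,Y,\tilde X)$ on $\{X=\tilde X\}$. For every $a'$, this yields
$$G(\Sigma',a')\ge G(\Sigma,a')+\mathbb E[w(X)|a'\cdot(Y-X)|].$$
By the triangle inequality, the last term is at least $\eta$ for one of the two choices $a'=a\pm v/S$. For this choice and large $S$,
$$G(\Sigma',a')\ge G(\Sigma,a)+\eta/2,\qquad a'^\top\Sigma'a'=a'^\top\Sigma a'+1\le a^\top\Sigma a+2 .$$
Starting from $\Sigma=0$ and repeating this step $k$ times, (15) gives $k\eta/2\le2\sqrt k$. This fails for large $k$. ∎
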